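# The Unlearnable Subspace: Output Regret and State Error of Safe Learning-based Observers with Generic Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning-based observer is trained on its output error but judged by its state error. We determine when the first controls the second, for discrete-time plants with known matrices and an unknown static nonlinearity of unmeasured variables. For a generic smooth nonlinearity, with an equilibrium at the origin and a minimal linearization, we obtain: (i) a classification of all nonlinearities with the same local input-output behavior; and (ii) a subspace, computed from the known matrices by linear algebra, that describes exactly which linear functions of the state are ambiguous. We then assume a class of entire models, a contracting observer gain, a bounded null-controllable operating region and a dithered input. In that setting we show that (iii) along one trajectory, the average output regret of any optimizer bounds the mean-square error of all the unambiguous functions. The bound holds with any exponent below one, up to a floor set by disturbances and injected noise.

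## 1 Introduction

Learning-based observers adjust a model of the unknown dynamics until the predicted outputs match the measured ones. The state is never measured, so this is useful only if a good output fit forces a good state estimate.

In [1], Chakrabarty and Benosman proposed a modular design. A robust gain keeps the estimation error bounded while Bayesian optimization tunes the nonlinearity against an output reward. They assume that the true model is the unique maximizer of the reward. They also point out that, without strong convexity, their regret bound gives no explicit bound on the parameter error. Their analysis therefore certifies boundedness, and leaves open what learning achieves for the state.

Unknown-input observers [2] need no model of the nonlinearity, but require at least as many outputs as unknown channels. In the model of [1], that means measuring the whole state. In [3], the authors show that small output regret is attainable for unknown linear systems although sublinear state regret is not.

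In [4], Boyd and Chua proved that systems with one scalar nonlinearity are unique up to scalings, delays and loop transformations. In [5], nonlinearities connected to a known linear system are identified when their arguments can be inferred from measured signals. In [6], multivariable nonlinearities with hidden arguments are fitted numerically, and some sources of non-uniqueness are listed. In [7], the authors give identifiability conditions for acyclic networks, and observe that nonlinear networks can be easier to identify than linear ones.

For parametric models, identifiability can be studied through state isomorphisms [8] or parameter-state symmetries [9]. In [10], differential-algebraic methods are extended to unknown functions, and their automation is left open. To our knowledge, none of these works determines which states can be learned when a multivariable nonlinearity with a hidden argument sits in a feedback loop, or bounds their error by an output regret.

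#### Contributions

We assume known matrices, a minimal linearization at a known equilibrium, and a generic smooth nonlinearity. We show that all local ambiguity is then described by a linear equation that does not involve the nonlinearity (Theorem 1). Its solutions may form an infinite-dimensional space, but their values span a finitely computable subspace $\mathcal U$ (Theorem 2).

Under the further assumptions of Section 4.1, output regret controls the state error modulo $\mathcal U$, for every optimizer (Theorems 3 and 4). Conversely, for any linear function of the state that does not vanish on $\mathcal U$, every estimator fails on the plant or on a nearby smooth one (Theorem 5).

The examples show that one input and one output can determine nine unknown functions of three hidden variables. They also show that linear changes of coordinates do not always reveal all of $\mathcal U$.

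#### Organization

Section 2 states the problem. Section 3 classifies equivalent plants and computes $\mathcal U$. Section 4 treats learning, and Section 5 its limits. Examples and conclusions follow in Sections 6 and 7.

#### Notation

Smooth means $C^\infty$. We write $D^kg$ for the $k$-th derivative as a symmetric multilinear map, and $\partial_v$ for a directional derivative. The supremum norm on $\mathbb Q$ is $\|\cdot\|_{\mathbb Q}$, the $k$-th largest singular value is $\sigma_k$, and expectation is $\mathsf E$. Throughout, $\theta\in(0,1)$. Positive constants $c$ may change from line to line. They may depend on $\theta$, the true plant and the data in the assumptions, but not on time or on the optimizer.

## 2 Problem Statement

### 2.1 Preliminaries

We consider
$$
x_{t+1}=Ax_t+Bu_t+G\phi(q_t)+d_t,\qquad q_t=C_qx_t,\qquad y_t=Cx_t+v_t, \tag{1}
$$
where $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$, $y\in\mathbb R^{n_y}$, and $\phi:\mathbb R^{n_q}\to\mathbb R^{n_w}$ is unknown. The model of [1] has $G=I$. The term $d_t$ covers disturbances and approximation error, and $v_t$ is measurement noise. The *nominal* plant has $d=v=0$.

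We write $K=\ker C_q$, $A_J=A+GJC_q$, $f_\psi(x)=Ax+G\psi(C_qx)$ and $f=f_\phi$.

**Assumption 1.** The matrices in (1) are known, $G$ has full column rank $n_w\ge1$, and $C_q$ has full row rank $n_q\ge1$. The triple $(A_J,B,C)$ is controllable and observable for some $J$. The map $\phi$ is smooth and $\phi(0)=0$.

Given a matrix $F$, we ask whether $Fx_t$ can be learned from $u$ and $y$.

### 2.2 Generic nonlinearities

We first fix some objects that depend only on the known matrices.

Let $S$ be the smallest subspace containing $\operatorname{im}B$ such that, for $v\in K$, we have $v\in S$ if and only if $Av\in S$. If $S\subset K$, then $S$ is a proper $A_J$-invariant subspace, contradicting controllability. So we can fix $b\in S$ with $\beta:=C_qb\ne0$.

Observability gives a least $j$ with $CA^jG\ne0$. Fix a row $\gamma$ of $CA^j$ with $\gamma G\ne0$.

When $(A_J,B)$ is controllable, $\operatorname{im}A_J+S=\mathbb R^n$. The preimage $A_J^{-1}S$ then has dimension $\dim S$, and its orthogonal projector $\Pi(J)$ is rational in $J$ and regular there. This preimage is not contained in $K$. Otherwise the definition of $S$ would give $A_J^{-1}S\subset S$, hence equality, hence $S\subset K$. Fix a vector $z_0$ with $C_q\Pi(J)z_0\not\equiv0$.

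Now put $Z(q)=\Pi(D\phi(q))z_0$ and
$$
\chi_\phi(q)=\big(\partial_\beta^k\,\gamma G\phi(q)\big)_{k=1}^{n_q},\qquad
\omega(q,\tau)=\big[D\phi(q+\tau\beta)-D\phi(q)\big]C_qZ(q+\tau\beta).
$$

**Definition 1.** The map $\phi$ is *nondegenerate* if:

- (N1) $(Df(0),B,C)$ is controllable and observable;
- (N2) $D\chi_\phi(0)$ is invertible;
- (N3) the vectors $\partial_\tau^k\omega(0,0)$, $1\le k\le n_w$, are linearly independent.

**Lemma 1.** *Under Assumption 1, $\phi$ is nondegenerate whenever its Taylor coefficients at $0$ of orders $1,\dots,\max(n_q,n_w)+1$ avoid the zeros of a fixed nonzero polynomial.*

*Proof.* Each condition is implied by the nonvanishing of a rational function of these coefficients. It suffices to show that each such function is nonzero somewhere. For (N1), this is Assumption 1.

The $k$-th row of $D\chi_\phi(0)$ is $\gamma GD^{k+1}\phi(0)[\beta,\dots,\beta,\cdot]$. These rows can be prescribed freely, because $\gamma G\ne0$ and $\beta\ne0$.

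For (N3), choose $D\phi(0)$ so that (N1) holds and $C_qZ(0)\ne0$. Then $\partial_\tau^k\omega(0,0)$ equals $D^{k+1}\phi(0)[\beta,\dots,\beta,C_qZ(0)]$ plus terms involving derivatives of order at most $k$. A symmetric product of nonzero vectors is nonzero, so these vectors can be prescribed one after another. ∎

Nondegeneracy therefore has probability one under any prior for which these coefficients have a joint density.

## 3 Plants with the same input-output behavior

### 3.1 Conditions for equivalence

Let $\mathcal W$ be the space of $n\times n$ matrices that vanish on $K$ and have range in $\operatorname{im}G$. These are the matrices $GJC_q$. Let $\mathcal A$ be the space of pairs $(N,N')$ such that $N'A-AN\in\mathcal W$ and both matrices satisfy
$$
NB=0,\qquad CN=0,\qquad NK\subset K,\qquad N\operatorname{im}G\subset\operatorname{im}G. \tag{2}
$$
Let $\mathcal T=\{(x,x'):x'-Ax\in\operatorname{im}[B\ \,G]\}$.

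**Definition 2.** A *gauge* is a smooth map $\xi$ from a neighborhood of $0\in\mathbb R^n$ to $\mathbb R^n$ such that $\xi(0)=0$ and
$$
\big(D\xi(x),D\xi(x')\big)\in\mathcal A\qquad\text{for all small }(x,x')\in\mathcal T. \tag{3}
$$

We treat exact and approximate equivalence together. Consider families of smooth maps on a common neighborhood of the origin, where each index carries a number $\varepsilon\in[0,1]$. A family is *bounded* if each derivative is uniformly bounded. It is *negligible*, written $g\approx0$, if
$$
\|g\|_{C^k}\le c_{k,\theta}\,\varepsilon^\theta\qquad\text{for every $k$ and every $\theta<1$.}
$$
Finitely many times, we may shrink the neighborhood and discard indices whose $\varepsilon$ exceeds a positive threshold. For a single index with $\varepsilon=0$, the relation $\approx$ is equality near the origin. We use three rules.

- (R1) The relation $\approx$ is preserved by differentiation, and by multiplication or composition with bounded families.
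- (R2) If $g\circ p\approx0$ for a fixed submersion $p$ with $p(0)=0$, then $g\approx0$. To see this, compose with a local right inverse of $p$.
- (R3) If $\Lambda,\Lambda'$ are fixed linear maps on a finite-dimensional space and $\ker\Lambda\subset\ker\Lambda'$, then $\Lambda g\approx0$ implies $\Lambda'g\approx0$.

Start the nominal plant with nonlinearity $\psi$ at $x_0=0$. Let $R_\psi$ map the inputs to $x_n$, and let $Y_\psi$ map them to $(y_0,\dots,y_{2n})$. Let $O_\psi(x)=(Cf_\psi^k(x))_{k=0}^{n-1}$, where powers denote iterates.

**Theorem 1.** *Let Assumption 1 hold and let $\phi$ be nondegenerate.*

*(a) Let $\psi$ be a bounded family with $\psi(0)=0$ and $Y_\psi\approx Y_\phi$. Then the maps $O_\psi$ have a bounded family of local left inverses. Moreover, there is a bounded family of local diffeomorphisms $\Phi=\mathrm{id}+\xi$ fixing $0$ such that*
$$
O_\psi\circ\Phi\approx O_\phi,\qquad \Phi(f(x)+Bu)\approx f_\psi(\Phi(x))+Bu, \tag{4}
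$$
*and $\xi$ satisfies (3) up to a negligible term.*

*(b) If $\xi$ is a gauge and $I+D\xi(0)$ is invertible, then (4) holds exactly for some smooth $\psi$ with $\psi(0)=0$.*

*In particular, the plants with $Y_\psi=Y_\phi$ near zero input are exactly those obtained by an invertible change of state $x\mapsto x+\xi(x)$ with $\xi$ a gauge.*

The first step below is the classical state-isomorphism argument, as used in [8]. The other steps eliminate both nonlinearities from the resulting equations.

*Proof.* **Step 1: a change of state.** We have $O_\psi\circ R_\psi\approx O_\phi\circ R_\phi$. By (N1), the right side has rank $n$ at $0$. Hence $\sigma_n(DO_\psi(0))$ is bounded below, and the inverse function theorem gives the left inverses.

Let $\iota$ be a local right inverse of $R_\phi$ with $\iota(0)=0$, and set $\Phi=R_\psi\circ\iota$. Then $O_\psi\circ\Phi\approx O_\phi$. It follows that $D\Phi$ has a bounded inverse and that $C\xi\approx0$.

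Write $x^+=f(x)+Bu$. The input sequence $(\iota(x),u,0,\dots,0)$ gives
$$
O_\psi\big(f_\psi(\Phi(x))+Bu\big)\approx O_\phi(x^+)\approx O_\psi(\Phi(x^+)).
$$
Applying the left inverse proves (4). By (N1), the map $(x,u)\mapsto x^+$ is a submersion, so (R2) applies to it.

Put $M=D\Phi$ and $N=D\xi$. From (4),
$$
\xi(x^+)\approx A\xi(x)+G\big[\psi(C_q\Phi(x))-\phi(C_qx)\big], \tag{5}
$$
$$
M(x^+)Df(x)\approx Df_\psi(\Phi(x))M(x). \tag{6}
$$

**Step 2: $N$ vanishes on $S$.** Differentiating (5) in $u$ gives $NB\approx0$. For $v\in K$, equation (6) gives
$$
N(x^+)Av\approx Df_\psi(\Phi(x))N(x)v.
$$
Thus $Nv\approx0$ implies $NAv\approx0$. Conversely, $NAv\approx0$ gives $Df_\psi(\Phi)Nv\approx0$. Together with $CNv\approx0$, this yields $DO_\psi(\Phi)Nv\approx0$, and hence $Nv\approx0$. By the minimality of $S$, we have $Ns\approx0$ for every $s\in S$.

**Step 3: $N$ preserves $K$.** By (5), if $CA^i\xi\approx0$ and $CA^iG=0$, then $CA^{i+1}\xi\approx0$. Therefore $\gamma\xi\approx0$, and so $\gamma f\approx\gamma f_\psi\circ\Phi$.

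Differentiate this relation $1,\dots,n_q$ times along $b$. Since $Mb\approx b$, we obtain $\chi_\phi(C_qx)\approx\chi_\psi(C_q\Phi(x))$. One more differentiation gives
$$
D\chi_\phi(C_qx)\,C_q\approx D\chi_\psi(C_q\Phi(x))\,C_qM(x).
$$
By (N2), the left side has rank $n_q$ near $0$. So the square matrix $D\chi_\psi(C_q\Phi(x))$ has a bounded inverse. Applying both sides to $v\in K$ gives $C_qNv\approx0$.

**Step 4: an invariance principle.** We claim that, for a bounded scalar family $h$,
$$
\partial_sh\approx0\ \text{ for all }s\in S\quad\text{and}\quad\partial_b(h\circ f)\approx0
\qquad\Longrightarrow\qquad Dh\,G\approx0. \tag{7}
$$
Put $\mu(x)=Dh(f(x))$, $x_\tau=x+\tau b$ and $Z_\tau=Z(C_qx_\tau)$. By construction $Df(x_\tau)Z_\tau\in S$. The second hypothesis gives $D(h\circ f)(x)\approx D(h\circ f)(x_\tau)$. Using the first hypothesis, we get
$$
\mu(x)Df(x)Z_\tau\approx\mu(x_\tau)Df(x_\tau)Z_\tau\approx0,\qquad \mu(x)Df(x_\tau)Z_\tau\approx0.
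$$
Subtraction gives $\mu(x)G\,\omega(C_qx,\tau)\approx0$. Differentiating in $\tau$ and using (N3) yields $\mu G\approx0$. Finally, $Dh(x^+)\approx\mu(x)$ because $\operatorname{im}B\subset S$, and (R2) proves (7).

**Step 5: the gauge equation.** Let $\lambda$ be a row with $\lambda G=0$, and put $h=\lambda\xi$. By (5), $h\circ f\approx\lambda A\xi$. Step 2 verifies both hypotheses of (7), so $\lambda NG\approx0$. Thus $N$ satisfies (2) up to negligible terms.

Rewrite (6) as
$$
N(x^+)A-AN(x)\approx G\,D\psi(C_q\Phi(x))\,C_qM(x)-M(x^+)G\,D\phi(C_qx)\,C_q.
$$
The right side is negligible on $K$, and also after left multiplication by any such $\lambda$. So it lies in $\mathcal W$ up to a negligible term.

Let $\Lambda$ be a linear functional vanishing on $\mathcal W$, and put $h=\Lambda(NA)$. We have just shown that $h\circ f\approx\Lambda(AN)$. Also $\partial_sN=D(Ns)\approx0$ for $s\in S$. Hence (7) applies again, and $h$ is invariant along $\operatorname{im}[B\ \,G]$ up to a negligible term. For $(x,x')\in\mathcal T$, we conclude that
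$$
\Lambda(N(x')A)\approx h(f(x))\approx\Lambda(AN(x)).
$$
This proves (a).

**Step 6: the converse.** Given a gauge, put $g=\Phi\circ f-A\Phi$. Then
$$
Dg(x)=N(f(x))A-AN(x)+M(f(x))G\,D\phi(C_qx)\,C_q\in\mathcal W.
$$
Since $g(0)=0$, we can write $g(x)=Gg_0(C_qx)$. By (2), $C_q\Phi(x)=\kappa(C_qx)$ for some $\kappa$, and $D\kappa(0)$ is invertible because $M(0)$ is. Set
$$
\psi=g_0\circ\kappa^{-1}. \tag{8}
$$
Then $f_\psi\circ\Phi=\Phi\circ f$. Condition (2) also gives $\Phi(x+Bu)=\Phi(x)+Bu$ and $C\Phi(x)=Cx$. This proves (b), and shows that $Y_\psi=Y_\phi$ near zero. ∎

### 3.2 Computing the unlearnable subspace

Let $\Gamma_k$ be the space of gauges that are homogeneous polynomials of degree $k$. Matching coefficients in (3) gives a finite linear system for $\Gamma_k$. In degree one it is
$$
\Gamma_1=\{N:\ N\text{ satisfies (2) and }NA-AN\in\mathcal W\}.
$$
The pair $(A,[B\ \,G])$ is controllable by Assumption 1. Let $\nu\le n$ be its controllability index. The *unlearnable subspace* is
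$$
\mathcal U=\operatorname{span}\{\xi(x):\ x\in\mathbb R^n,\ \xi\in\Gamma_1+\dots+\Gamma_\nu\}.
$$
When $G=I$ we have $\nu=1$, so only $\Gamma_1$ is needed.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) Let a bounded family $\xi$ with $\xi(0)=0$ satisfy (3) up to a negligible term. If $F\mathcal U=0$, then $F\xi\approx0$. In particular, every gauge takes values in $\mathcal U$ near $0$.*

*(b) $\mathcal U=0$ if and only if $\Gamma_1=0$.*

*Proof.* In Brunovský coordinates [11], the state splits into chains of length at most $\nu$. A pair $(x,x')$ lies in $\mathcal T$ exactly when, in each chain, $x'_i=x_{i+1}$ for all but the last coordinate.

Let $V(z)=\{X:(X,zX)\in\mathcal T\}$. This space is spanned by one vector $(1,z,z^2,\dots)$ in each chain. By Vandermonde's theorem, the spaces $V(z)$ at any $\nu$ distinct points span $\mathbb R^n$.

We need an algebraic fact. Fix $\zeta\ne0$, and let $P$ be a symmetric $(\nu+1)$-linear map such that
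$$
P[X_1,\dots,X_\nu,\cdot]=0\quad\text{whenever }X_i\in V(z_i)\text{ and }z_1\cdots z_\nu=\zeta. \tag{9}
$$
Then $P=0$. Indeed, take arbitrary distinct nonzero $z_1,\dots,z_\nu$ and $X_i\in V(z_i)$. By symmetry and (9), the map $P[X_1,\dots,X_\nu,\cdot]$ vanishes on $V(\zeta/\prod_{i\ne j}z_i)$ for each $j$. These $\nu$ points are distinct, so the map is zero. Letting the $z_i$ range over disjoint sets of $\nu$ nonzero points gives $P=0$.

Since $P$ lies in a finite-dimensional space, finitely many of the conditions (9) suffice. By (R3), the fact also holds with $\approx$ in place of equality.

(a) Taking Taylor coefficients in (3) shows that the degree-$k$ term of $\xi$ lies in $\Gamma_k$ up to a negligible term. Hence $FD^k\xi(0)\approx0$ for $k\le\nu$. By Taylor's formula, it remains to show that $FD^{\nu+1}\xi\approx0$.

Take $X_i\in V(z_i)$ with $z_1\cdots z_\nu=\zeta$, and put $N_X(x)=D^{\nu+1}\xi(x)[X_1,\dots,X_\nu,\cdot]$. Differentiate (3) along the vectors $(X_i,z_iX_i)\in\mathcal T$. Up to a negligible term, this gives
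$$
\big(N_X(x),\zeta N_X(x')\big)\in\mathcal A\qquad\text{for small }(x,x')\in\mathcal T. \tag{10}
$$
For $\zeta=1$ and $x=x'=0$, this places $N_X(0)$ in $\Gamma_1$ up to a negligible term. So $FN_X(0)\approx0$, and the algebraic fact gives $FD^{\nu+1}\xi(0)\approx0$.

For general $x$, pad each chain with zeros and shift it. This yields a finitely supported sequence $(a_t)_{t\in\mathbb Z}$, linear in $x$, with $a_0=x$ and $(a_t,a_{t+1})\in\mathcal T$. By (10), consecutive terms of $\zeta^t(N_X(a_t)-N_X(0))$ form pairs in $\mathcal A$, up to negligible terms. Adding these pairs shows that the sum of the sequence lies in $\Gamma_1$, up to a negligible term. The algebraic fact now gives
$$
\sum_t\zeta^tF\big(D^{\nu+1}\xi(a_t)-D^{\nu+1}\xi(0)\big)\approx0
$$
for each fixed $\zeta\ne0$. Interpolating at finitely many values of $\zeta$ isolates the term $t=0$. This proves (a).

(b) Clearly $\mathcal U=0$ implies $\Gamma_1=0$. Conversely, suppose $0\ne h\in\Gamma_k$ with $k\ge2$. Choose a chain vector $X(z)=(1,z,\dots)$ for which $h_z=\partial_{X(z)}h$ is not identically zero. Differentiating (3) gives $(Dh_z(x),zDh_z(x'))\in\mathcal A$. Divide $h_z$ by the largest power of $z-1$ that divides it, and set $z=1$. The result is a nonzero element of $\Gamma_{k-1}$. By induction, $\Gamma_1\ne0$. ∎

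**Remark 1.** Let $\phi$ be nondegenerate. The states reachable from rest fill a neighborhood of $0$. So Theorems 1 and 2 show that the local input-output behavior determines $Fx_t$ if and only if $F\mathcal U=0$. It determines $\phi$ near $0$ when $\Gamma_1=0$.

## 4 Learning from output rewards

### 4.1 Data collection and reward

For each candidate $\psi$ we use the observer of [1],
$$
\hat x^\psi_{t+1}=f_\psi(\hat x^\psi_t)+Bu_t+L_0(C\hat x^\psi_t-y_t),\qquad\hat x_0^\psi=0, \tag{11}
$$
with error $e_t^\psi=\hat x_t^\psi-x_t$. A newly selected candidate is first run on the stored data.

**Assumption 2.** The map $\phi$ belongs to a known class $\Psi$ of maps vanishing at $0$. These extend to entire functions, uniformly bounded on each compact subset of $\mathbb C^{n_q}$. For some norm and some $\rho\in(0,1)$, every map $f_\psi+L_0C$ with $\psi\in\Psi$ is a $\rho$-contraction of $\mathbb R^n$.

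For example, suppose $(A,C)$ is observable. One may take the maps $g-g(0)$, with $g$ in a small ball of the reproducing kernel Hilbert space of the squared exponential kernel.

Let $\mathcal H_t$ be the history generated by $x_0,\dots,x_t$, the inputs and noise before time $t$, and the candidates selected up to time $t$.

**Assumption 3.**

- (i) The state stays in a compact set $\mathbb X$, and the input stays in a box $\Omega$.
- (ii) The nominal plant can be steered from every point of $\mathbb X$ to $0$ in $\ell_0$ steps, with uniformly bounded inputs.
- (iii) Given $\mathcal H_t$, the input $u_t$ has a density bounded by $\bar p$, and $v_t$ has mean zero.
- (iv) $\|d_t\|\le\bar d$ and $\|v_t\|\le\bar v$.

Condition (iii) holds for any feedback law with an arbitrarily small independent uniform dither. Condition (ii) follows from Brouwer's theorem when $\phi$ is bounded and $(A,B)$ is controllable. The steering inputs appear only in the proofs and are never applied. We enlarge $\Omega$ to contain unit balls around them and around $0$.

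Put $\mathbb Q=C_q\mathbb X$ and $\varsigma=\bar d+\|L_0\|\bar v$. Constants below are uniform for $\bar d$ and $\bar v$ in any bounded range. With $g_\psi=f_\psi+L_0C$, the error satisfies
$$
e^\psi_{t+1}=g_\psi(\hat x^\psi_t)-g_\psi(x_t)+G(\psi-\phi)(q_t)-L_0v_t-d_t.
$$
Contraction gives the safety bound
$$
\|e_t^\psi\|\le c\big(\rho^t+\|\psi-\phi\|_{\mathbb Q}+\varsigma\big). \tag{12}
$$
All estimates therefore lie in one compact set $\mathbb D\supset\mathbb X$, whatever the optimizer does.

Fix a batch length $T_\ell$, and a horizon $T\ge2T_\ell$ that is a multiple of it. At time $jT_\ell$, for $0\le j\le T/T_\ell-2$, the optimizer selects $\psi_j\in\Psi$ using earlier data. The reward on the window $I_j=[jT_\ell,(j+2)T_\ell)$ and the regret are
$$
\mathcal J_j(\psi)=-\sum_{t\in I_j}\|C\hat x_t^\psi-y_t\|^2,\qquad
\mathcal R_T=\sum_j\mathsf E\big[\mathcal J_j(\phi)-\mathcal J_j(\psi_j)\big].
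$$
This is the reward of [1] without its regularizer. The reported estimate $\hat x_t$ is $\hat x_t^{\psi_j}$ on the second half of $I_j$, and $\hat x_t^{\psi_0}$ for $t<T_\ell$.

### 4.2 From output error to state error

We use a standard type of propagation-of-smallness estimate.

**Lemma 2.** *Consider entire functions $g$ on $\mathbb C^m$ that are real on $\mathbb R^m$ and uniformly bounded on compact sets. Fix a box $Q\subset\mathbb R^m$, $\delta>0$, an integer $r\ge0$ and $\theta<1$. If $|g|\le\varepsilon\le1$ on a subset of $Q$ of measure at least $\delta$, then $\|g\|_{C^r(Q)}\le c\,\varepsilon^\theta$.*

*Proof.* Call the subset $Q'$. The Remez inequality of Brudnyi and Ganzburg [12] gives
$$
\|p\|_Q\le(4m|Q|/|Q'|)^k\|p\|_{Q'}
$$
for real polynomials of degree at most $k$. With Markov's inequality for derivatives, this yields $\|p\|_{C^r(Q)}\le c\Lambda^k\|p\|_{Q'}$ for a fixed $\Lambda>1$.

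By Cauchy's estimates, the Taylor polynomial $p_k$ of $g$ satisfies $\|g-p_k\|_{C^r(Q)}\le c_RR^{-k}$ for every $R>1$. Hence
$$
\|g\|_{C^r(Q)}\le c_R'\Lambda^k(\varepsilon+R^{-k}).
$$
Choose $R$ with $\ln\Lambda/\ln R\le1-\theta$, and take $k=\lceil\ln(1/\varepsilon)/\ln R\rceil$. If $\varepsilon=0$, let $k\to\infty$. ∎

The same Taylor estimate bounds the size of $\Psi$. Truncate at degree $O(\ln(1/\varepsilon))$ and round the coefficients. On any fixed compact set, this gives an $\varepsilon$-net $\Psi_\varepsilon\subset\Psi$ in the supremum norm with
$$
\ln|\Psi_\varepsilon|\le c\,\big(\ln(1/\varepsilon)\big)^{n_q+1},\qquad\varepsilon\le1/2. \tag{13}
$$

**Theorem 3.** *Let Assumptions 1–3 hold, let $\phi$ be nondegenerate, and let $F\mathcal U=0$. There is an integer $\ell$ such that the following holds for every $\theta<1$. Let $\psi\in\Psi$ and $\alpha\ge0$ be $\mathcal H_t$-measurable. On the event where*
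$$
\Pr\Big(\max_{t\le s<t+\ell}\|Ce_s^\psi\|\le\alpha\ \Big|\ \mathcal H_t\Big)\ge\tfrac12, \tag{14}
$$
*we have, almost surely,*
$$
\|Fe^\psi_{t+\ell}\|\le c\,(\alpha+\varsigma)^\theta.
$$
*If $\Gamma_1=0$, we also have $\|\psi-\phi\|_{\mathbb Q}\le c\,(\alpha+\varsigma)^\theta$ on this event.*

*Proof.* **Step 1: choice of $\ell$.** Let $R_{\psi,a}$ be the $n$-step input-to-state map of the model $\psi$ started at $a$. The maps $f_\psi$ are uniformly Lipschitz, so $\|DR_{\psi,a}\|\le c_0$ for all $\psi$ and $a$. Put
$$
s_0=\sigma_n\big(D(O_\phi\circ R_\phi)(0)\big)/(2c_0)>0.
$$
Choose $r>0$ so that every $DO_\psi$ varies by at most $s_0/2$ on the ball of radius $r$ about $0$.

Start the nominal plant and its observer anywhere in $\mathbb X\times\mathbb D$. Let $\bar u$ be the steering input followed by zeros. After $\ell_0$ steps the plant rests at $0$, and the observer iterates a contraction that fixes $0$. So there is a uniform time $m\ge\ell_0$ at which the observer state $a$ satisfies $\|a\|\le r/2$ and $\|f_\psi^n(a)\|\le r/2$. Set $\ell=m+2n+1$.

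**Step 2: from likely inputs to all inputs.** Condition on $\mathcal H_t$ and relabel $t$ as $0$. In the rest of this proof, $x_s(u)$ and $\hat x_s(u)$ denote the nominal trajectories from the current pair of states. They are entire in $u$ and uniformly bounded on compact sets. At the realized input, they differ from the actual trajectories by at most $c\varsigma$ for $s\le\ell$.

The block of $\ell$ inputs has conditional density at most $\bar p^{\,\ell}$. By (14), the nominal output errors are at most $\varepsilon:=\alpha+c\varsigma$ on a subset of $\Omega^\ell$ of measure at least $\bar p^{\,-\ell}/2$.

If $\varepsilon$ exceeds any fixed threshold, the conclusions follow from boundedness. We may therefore use the relation $\approx$, with families indexed by the model, the initial pair and $\varepsilon$. Lemma 2 and (11) give, on all of $\Omega^\ell$,
$$
C\hat x_s\approx Cx_s,\qquad\hat x_{s+1}\approx f_\psi(\hat x_s)+Bu_s\qquad(s<\ell). \tag{15}
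$$

**Step 3: the responses from rest agree.** Vary only $u_m,\dots,u_{m+n-1}$ about $\bar u$. Then (15) gives $O_\psi\circ R_{\psi,a}\approx O_\phi\circ R_\phi$. For small $\varepsilon$, this implies $\sigma_n(DO_\psi(f_\psi^n(a)))\ge s_0$. By the choice of $r$,
$$
\|O_\psi(z)-O_\psi(z')\|\ge\tfrac{s_0}{2}\|z-z'\|\qquad\text{for }\|z\|,\|z'\|\le r.
$$
Also by (15), $O_\psi(a)\approx O_\phi(0)=0=O_\psi(0)$. Hence $a\approx0$. Varying $u_m,\dots,u_{m+2n-1}$ now gives $Y_\psi\approx Y_\phi$.

**Step 4: the states agree modulo $\mathcal U$.** Theorems 1 and 2 provide $\Phi=\mathrm{id}+\xi$ satisfying (4), with $F\xi\approx0$. For $u$ in a ball of fixed radius about $\bar u$, relations (15) and (4) give
$$
O_\psi(\hat x_m)\approx O_\phi(x_m)\approx O_\psi(\Phi(x_m)).
$$
So $\hat x_m\approx\Phi(x_m)$. Induction using the same two relations gives $\hat x_\ell\approx\Phi(x_\ell)$.

Thus $F(\hat x_\ell-x_\ell)\approx0$ on this ball, and Lemma 2 extends the estimate to $\Omega^\ell$. Evaluating at the realized input proves the first claim.

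If $\Gamma_1=0$, then $\xi\approx0$ by Theorem 2, and (5) gives $\psi\approx\phi$ near $0$. Lemma 2 extends this to $\mathbb Q$. ∎

### 4.3 Regret analysis

**Theorem 4.** *Under the hypotheses of Theorem 3, let $T_\ell\ge\ell$. For every optimizer and every $\theta<1$,*
$$
\frac1T\sum_{t<T}\mathsf E\|F(\hat x_t-x_t)\|^2\le c\left(\frac{\max(\mathcal R_T,1)}{T}+\varsigma^2\right)^{\theta},
$$
*where $c$ does not depend on $T_\ell$.*

*Proof.* Put $\Sigma_j(\psi)=\sum_{t\in I_j}\|Ce_t^\psi\|^2$. Since $v_t$ has conditional mean zero,
$$
\sum_j\mathsf E\,\Sigma_j(\psi_j)=\mathcal R_T+\sum_j\mathsf E\,\Sigma_j(\phi)\le\mathcal R_T+c(1+T\varsigma^2), \tag{16}
$$
where the inequality uses (12).

Suppose $\psi_j$ is reported at a time $t\ge\ell$. Then $[t-\ell,t)\subset I_j$, and $\psi_j$ is $\mathcal H_{t-\ell}$-measurable. By Markov's inequality, (14) holds at time $t-\ell$ with
$$
\alpha_t^2=2\,\mathsf E\Big[\sum_{s=t-\ell}^{t-1}\|Ce_s^{\psi_j}\|^2\ \Big|\ \mathcal H_{t-\ell}\Big].
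$$
Theorem 3 gives $\|F(\hat x_t-x_t)\|^2\le c(\alpha_t^2+\varsigma^2)^\theta$. Moreover, $\sum_t\mathsf E\alpha_t^2\le2\ell\sum_j\mathsf E\,\Sigma_j(\psi_j)$. Average over $t$ and apply Jensen's inequality and (16). The first $\ell$ times contribute at most $c/T$. ∎

**Remark 2.** Theorem 4 needs neither convexity nor a unique maximizer, and it allows the estimate to be fed back. It converts any bound on $\mathcal R_T$ into a bound on the state error. We do not prove a regret bound for expected improvement. The next two results instead give learners with unconditional rates.

**Corollary 1.** *Under the hypotheses of Theorem 3, suppose that the plant signals are independent of the optimizer's random numbers. Then exponential weighting, with $T_\ell$ of order $\ln T$, achieves for every $\theta<1$*
$$
\frac1T\sum_{t<T}\mathsf E\|F(\hat x_t-x_t)\|^2\le c\left(\frac{(\ln T)^{n_q+2}}{T}+\varsigma^2\right)^\theta.
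$$
*The floor vanishes if $\bar d=0$ and either $\bar v=0$ or $L_0=0$.*

*Proof.* Use the net $\Psi_{1/T}$ on $\mathbb Q$. Draw $\psi_j$ from the distribution $p_j$ proportional to $\exp(\eta\sum_i\mathcal J_i(\psi))$, where $i<j$ ranges over indices of the same parity as $j$. These rewards are available at time $jT_\ell$.

The losses $h_j(\psi)=-\mathcal J_j(\psi)-\sum_{t\in I_j}\|v_t\|^2$ produce the same weights, and have the same conditional means as $\Sigma_j(\psi)$. By (12) and Cauchy–Schwarz, $|h_j|\le c_1T_\ell$ and $h_j^2\le c_1T_\ell\Sigma_j$ for a constant $c_1$.

Take $\eta=1/(2c_1T_\ell)$. The usual potential argument [13], using $e^{-z}\le1-z+z^2$ for $|z|\le1$, applies to each parity. For any net point $\psi^\circ$ it gives
$$
\sum_j\langle p_j,h_j\rangle\le\sum_jh_j(\psi^\circ)+\frac{2\ln|\Psi_{1/T}|}{\eta}+\eta\sum_j\langle p_j,h_j^2\rangle.
$$
Choose $\psi^\circ$ within $1/T$ of $\phi$. Take expectations and absorb the last term on the left. By independence, $\mathsf E\langle p_j,\Sigma_j\rangle=\mathsf E\,\Sigma_j(\psi_j)$. Then (12) and (13) give
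$$
\mathcal R_T\le\sum_j\mathsf E\,\Sigma_j(\psi_j)\le c\big((\ln T)^{n_q+2}+T\varsigma^2\big).
$$
Theorem 4 applies once $T_\ell\ge\ell$. Smaller horizons are covered by (12). ∎

**Corollary 2.** *Let Assumptions 1–3 hold with $\bar d=\bar v=0$, let $\phi$ be nondegenerate, and let $\Gamma_1=0$. At time $t$, choose $\psi_t\in\Psi$ to minimize the sum of squared output errors over $[t/2,t)$, to within $\rho^t$. Then almost surely, for all large $t$,*
$$
\|\psi_t-\phi\|_{\mathbb Q}+\|\hat x_t^{\psi_t}-x_t\|\le\exp\big(-c\,t^{1/(n_q+1)}\big).
$$

*Proof.* Put $\varepsilon=\exp(-a\,t^{1/(n_q+1)})$ with $a>0$, and take an $\varepsilon$-net on $C_q\mathbb D$. By comparison with $\phi$, the output errors of $\psi_t$ on the window are at most $c\rho^{t/2}$. By contraction, those of its nearest net point are at most $c_2\varepsilon$ for large $t$.

Apply Theorem 3 with $\theta=1/2$. For a suitable $c_3$, a fixed net point farther than $c_3\sqrt\varepsilon$ from $\phi$ meets this output bound on a block of length $\ell$ with conditional probability less than $1/2$.

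By (13), some such point meets the bound on the whole window with probability at most $\exp(ca^{n_q+1}t)\,2^{2-t/(2\ell)}$. This is summable for small $a$. The Borel–Cantelli lemma and (12) finish the proof. ∎

## 5 Limits of learning

**Theorem 5.** *Let Assumptions 1–3 hold with $\bar d=0$, let $\phi$ be nondegenerate, and let $F\mathcal U\ne0$. There are smooth nondegenerate maps $\tilde\phi$, arbitrarily close to $\phi$ in $C^1$ on compact sets, with the following properties. The gain $L_0$ is contracting for $\tilde\phi$, and its plant has a trajectory $\tilde x_t$ with the same inputs and outputs. Every estimate $z_t$ computed from these data satisfies*
$$
\mathsf E\|z_t-Fx_t\|^2+\mathsf E\|z_t-F\tilde x_t\|^2\ge c(\tilde\phi)>0\qquad\text{for all }t\ge\ell_0+n.
$$
*If $G=I$ or $F=I$, one can choose $\tilde\phi$ entire, so that $\{\phi,\tilde\phi\}$ satisfies Assumption 2.*

*Proof.* Choose a polynomial gauge with $F\xi\not\equiv0$, and apply (8) to $s\xi$. The maps $g_0$ and $\kappa$ are globally defined. As $s\to0$, they converge to $\phi$ and the identity, with all derivatives, on compact sets.

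Cut off $g_0\circ\kappa^{-1}-\phi$ outside a large fixed ball, and add the result to $\phi$ to obtain $\tilde\phi$. For small $s\ne0$, nondegeneracy and contraction persist. The sequence $\tilde x_t=x_t+s\xi(x_t)$ is a trajectory with the same data.

Now start at any $x\in\mathbb X$, and regard $F\xi(x_{\ell_0+n})$ as an entire function of the inputs. We can steer to $0$ and then, by (N1), to a fixed small point where $F\xi\ne0$. So the supremum of its norm on $\Omega^{\ell_0+n}$ is bounded below, uniformly in $x$.

By Lemma 2, there is $\varepsilon_0>0$ such that this norm is at most $\varepsilon_0$ only on a set of measure less than $\bar p^{\,-\ell_0-n}/2$. Hence $\mathsf E\|F\xi(x_t)\|^2\ge\varepsilon_0^2/2$ for $t\ge\ell_0+n$. The two squared errors add up to at least $s^2\|F\xi(x_t)\|^2/2$, which proves the bound.

If $G=I$, then $\nu=1$. If $F=I$, then Theorem 2(b) applies. In both cases we can take $\xi(x)=Nx$. With $M=I+sN$, formula (8) gives $f_{\tilde\phi}(x)=Mf(M^{-1}x)$ globally, so no cutoff is needed and $\tilde\phi$ is entire. Since $Df$ is bounded, the contraction factor changes by $O(s)$. ∎

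**Remark 3.** For the model of [1], and for the full state with any $G$, the condition $F\mathcal U=0$ is thus necessary and sufficient within entire classes. For other pairs $(G,F)$, the competing plant in Theorem 5 is only shown to be smooth.

## 6 Examples

**The matrices of [1].** The van der Pol example of [1] has $n=2$, $C_q=I$, $C=[1\ \,0]$, $A_{12}\ne0$, and $B$ along the second axis. Condition (2) leaves only the multiples of
$$
N=\begin{bmatrix}0&0\\1&0\end{bmatrix}.
$$
With $G=I$, as in the general formulation of [1], $\mathcal U$ is the second axis. The unmeasured state cannot be learned, since it can be replaced by $x_2+h(x_1)$.

Suppose instead that the nonlinearity is known to enter through $G=[0\ \,1]^\top$. The first row of $NA-AN$ is nonzero, so $\mathcal U=0$. For these matrices, knowing the channel is what makes the state learnable.

**A square-root law.** Let $G=I$ and $n=kn_q$ for an integer $k$. For generic $(A,B,C,C_q)$,
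$$
\mathcal U=0\quad\Longleftrightarrow\quad n_q^2\le n\max(n_u,n_y). \tag{17}
$$
To see this, note that the matrix with block rows $C_q,\dots,C_qA^{k-1}$ is generically invertible. Put $V_0=\bigcap_{i\le k-2}\ker C_qA^i$. Then
$$
\dim V_0=n_q,\qquad\mathbb R^n=\bigoplus_{i<k}A^iV_0,\qquad K=\bigoplus_{i<k-1}A^iV_0.
$$
The conditions $NK\subset K$ and $(NA-AN)K=0$ say that $NA^iv=A^iN_0v$ for $v\in V_0$ and $i<k$, with one endomorphism $N_0$ of $V_0$.

The condition $NB=0$ makes $N_0$ vanish on $kn_u$ generic vectors. The condition $CN=0$ puts its range in the kernel of $kn_y$ generic rows. Hence
$$
\dim\Gamma_1=(n_q-kn_u)_+\,(n_q-kn_y)_+,
$$
which proves (17).

For $n=9$, $n_q=3$ and $n_u=n_y=1$, the whole state is therefore determined for every nondegenerate $\phi$. It is not determined for any linear $\phi(q)=Jq$. Indeed, the matrices with $NB=0$ and $CN=0$ form a space of dimension $64$, and $(A_JN-NA)K=0$ imposes only $54$ equations. Any small nonzero solution gives an equivalent plant with state $(I+N)^{-1}x$. So genericity cannot be dropped.

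**Linear gauges do not suffice.** With $w=\phi(q)$, consider
$$
q_t=(u_{t-3},\ u_{t-4}+u_{t-5},\ u_{t-1}-u_{t-2}),\qquad
y_t=w^{(2)}_{t-1}-2w^{(1)}_{t-2}-2w^{(1)}_{t-3}+w^{(3)}_{t-4}.
$$
Realize this with five input delays and a four-state output register in observer form. The choice $w=(0,0,q^{(2)})$ gives $y_t=u_{t-8}+u_{t-9}$, of McMillan degree nine, so Assumption 1 holds. Let $Fx_t=w^{(3)}_{t-1}$, the last state of the output register.

By the parallelogram law, adding $(q^{(i)})^2$ to each $w^{(i)}$ leaves $y$ unchanged. It changes $Fx$, so $F\mathcal U\ne0$.

Yet $FN=0$ for every $N\in\Gamma_1$. On the output register, $N$ commutes with $A$ and preserves the generating subspace $\operatorname{im}G$. Since $CN=0$ and the register is observable, $N$ vanishes there.

For the input delays, write $NA-AN=GJC_q$. Along trajectories from rest with $w=0$, the sequence $Nx_t$ is the state response to $w=Jq$, and it has zero output. The input lags $9,8,7$ give $J_{32}=J_{12}=J_{31}=0$. The lags $2,3,4$ give $J_{23}=J_{13}=J_{21}=0$. Comparing lags $5$ and $6$ gives $J_{33}=0$. The third row of $J$ therefore vanishes, and so does $FN$.

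## 7 Conclusions

For generic nonlinearities, the known matrices decide which linear functions of the state can be learned. Under Assumptions 1–3, any optimizer with small output regret learns all of them, with an arbitrarily small loss in the exponent.

The constants and the window length $\ell$ depend on the plant and are not explicit. The learners given here are not claimed to run in polynomial time. Rates for nonlinearities of finite smoothness remain open.

## Appendix: Implementation

**Require:** the matrices in (1), a class $\Psi$, a gain $L_0$ satisfying Assumption 2, and a horizon $T$.

*Structural test*

1. Solve the linear equations for $\Gamma_1$. If $\Gamma_1=0$, set $F=I$.
2. Otherwise, compute $\Gamma_2,\dots,\Gamma_\nu$ and choose $F$ with $\ker F=\mathcal U$.

*Safe learning*

3. Add an independent dither to the input, and take $T_\ell$ of order $\ln T$.
4. At time $jT_\ell$, obtain $\psi_j$ from the optimizer and run (11) on the stored data.
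5. Continue this observer over $I_j$, and report $F\hat x_t^{\psi_j}$ on the second half of the window.
6. Return the reward $\mathcal J_j$ to the optimizer.
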